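# THE LIMITS OF ASYMPTOTIC INDEPENDENCE BETWEEN INTEGRATED SQUARE ERROR AND THE DESIGN IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Hall (1984) found that the integrated square error of a kernel regression estimator is asymptotically independent of the design points. We determine how far this property extends into regions where the design thins out. Under smoothness and moment conditions, and for bandwidths which do not oversmooth and obey mild growth conditions, it holds if and only if a truncated form of Hall's variance constant is slowly varying. With the design density as weight, it holds for normal designs and fails for every Student design. The failure cannot always be cured by changing the estimator. For a Hölder class of order $\beta$, normal errors and a Student design with $\nu$ degrees of freedom, some estimator combines the minimax rate, fluctuations no larger in order than those in Hall's theorem, and asymptotic independence, if and only if $\nu\ge2\beta$.

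*AMS subject classifications.* Primary 62G08, 62G20; secondary 60F05, 62C20.

*Key words and phrases.* Asymptotic independence, heavy tails, integrated square error, kernel estimator, lower bound, random design, slow variation.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ has density $f$ on $\mathbb R^p$ and $Y$ is real. The estimator of $\mu(x)=E(Y\mid X=x)$ due to Nadaraya (1964) and Watson (1964), and its integrated square error, are

$$\hat\mu_n(x)=\frac{\sum_iY_iK\{(x-X_i)/h\}}{\sum_iK\{(x-X_i)/h\}},\qquad I_n=\int_A\{\hat\mu_n(x)-\mu(x)\}^2w(x)\,dx.$$

Hall (1984) proved central limit theorems for $I_n$, and discovered that its fluctuations are asymptotically independent of $X_1,\dots,X_n$. A test about $\mu$ based on $I_n$ can therefore be combined with any test about the design as though the two used separate data. We express the property, without reference to norming constants, as $\Delta_n\to0$, where

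$$\Delta_n=\sup_{B,\,y}\,|P(B;\,I_n\le y)-P(B)P(I_n\le y)|\tag{1.1}$$

and $B$ ranges over the events determined by $X_1,\dots,X_n$.

Hall's independence results keep the sparse part of the design out of the integral. In his Theorem 3 the weight contains the square of a density estimate. In his Theorem 4, $A$ is bounded and $f$ is bounded away from zero. Neither covers the excess prediction error, for which $A=\mathbb R^p$ and $w=f$. His variance constant $\alpha_1$ is a multiple of $\int_A\sigma^4w^2/f^2$, where $\sigma^2$ is the conditional variance of $Y$, and for prediction error it is infinite even under a normal design with constant $\sigma$.

This paper locates the point at which independence is lost. Under the conditions listed in Section 2, the findings are as follows.

(i) Finiteness of $\alpha_1$ is not needed. Let $\alpha_1(s)$ be the same integral restricted to $\{f>1/s\}$. If $\alpha_1(s)$ varies slowly as $s\to\infty$, normality and independence hold in every dimension, with $\alpha_1(nh^p)$ in place of $\alpha_1$.

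(ii) Slow variation cannot be weakened. Suppose it fails, the bandwidth does not oversmooth, and successive values of $nh^p$ have bounded ratios. Then along a subsequence $I_n$ has a nonzero limiting correlation with a weighted count of design points. For prediction error under a Student design, with nondegenerate bias, independence holds only for bandwidths that are infinitely inefficient.

(iii) For a class of heavy-tailed designs, which we characterize, the obstruction applies to *all* estimators, even when $f$ is known. Consider any estimator whose prediction error attains the minimax rate over a Hölder class, with variance at most of order $n^{-1}$ times that rate, as in Hall's theorem. There is a fixed regression function at which its error is not asymptotically independent of the design.

Limit theory for $I_n$ goes back at least to Konakov (1977). After Hall's paper it was developed for data-dependent bandwidths by Liero (1992), and for goodness-of-fit testing by Härdle and Mammen (1993). Beirlant and Györfi (1998) treated partitioning estimators. For unbounded designs, Kohler, Krzyżak and Walk (2009) showed that moments of $X$ of order $2\beta$ mark the limit of validity of the rate of Stone (1982). Zamolodtchikov and Hang (2024) obtained rates for local nearest neighbour methods on both sides of that limit. These last two papers concern the size of the error, whereas (iii) concerns the source of its fluctuations. We know of no earlier necessary condition for Hall's independence property, for kernel estimators or in general.

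The criterion in (i) and (ii) has the form of the classical condition for attraction to the normal law (Feller, 1971). Its mechanism is closer to that of infinite urn schemes, where slow variation makes sparsely occupied urns a negligible fraction of the occupied ones; see Karlin (1967) and Gnedin, Hansen and Pitman (2007). Section 2 states the theorems and Section 3 proves them.

## 2. Results

Theorems 1–3 concern the kernel estimator. Let $A$ be a rectangle with nonempty interior, possibly all of $\mathbb R^p$, and let $A^+$ consist of the points within some fixed positive distance of $A$. For these three theorems we assume the following.

**(a)** $K$ is a bounded probability density which vanishes outside the unit ball, has mean zero, and has covariance matrix $k$ times the identity.

**(b)** On $A^+$, $f$ and $w$ are positive and continuously differentiable, and $f$ and $v=w/f$ are bounded. For some $C<\infty$ and $0<\delta<1$,

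$$|\nabla\log f|+|\nabla\log w|\le C(1+|\log f|)\ \text{ on }A^+,\qquad\int_{A^+}f^{1-\delta}<\infty.$$

**(c)** On $A^+$, $\mu$ has bounded continuous derivatives of orders one and two, $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$ is uniformly continuous and bounded away from zero, and $E\{|Y-\mu(X)|^{2q}\mid X=x\}$ is bounded for some $q\in(2,3]$.

**(d)** Where its denominator vanishes, $\hat\mu_n(x)=\mu_0(x)$. Here $\mu_0$ is a fixed function such that $\mu_0-\mu$ is bounded on $A$.

**(e)** $h\log n\to0$ and $t=t_n\equiv nh^p\to\infty$.

Condition (b) admits normal, logistic and Student densities with $w=f$. For bounded $\mu$, condition (d) admits Hall's convention $0/0=1$. It also admits $\mu_0=\mu$, which removes empty windows from the integral, so our negative results do not arise from a poor convention.

Put $K_2(z)=\int K(u)K(u+z)\,du$ and $\gamma=k(\nabla f\cdot\nabla\mu+\frac12f\sum_j\partial_j^2\mu)$, and define

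$$\alpha_1(s)=2\int K_2^2\cdot\int_{A\cap\{f>1/s\}}\sigma^4v^2,\qquad\alpha_2=4\int_A\sigma^2\gamma^2v^2/f,$$

$$s_n^2=n^{-2}h^{-p}\alpha_1(t)+n^{-1}h^4\alpha_2.$$

Both $\alpha_1(s)$ and $\alpha_2$ are finite. Since $\alpha_1$ is monotone, it is slowly varying exactly when $\alpha_1(2s)/\alpha_1(s)\to1$ as $s\to\infty$. We say that $h$ *does not oversmooth* if

$$nh^{p+4}=O\{\alpha_1(t)\}.\tag{2.1}$$

This includes every $h=O(n^{-1/(p+4)})$.

**THEOREM 1.** *Assume* (a)–(e), *and that either $\alpha_2>0$ or* (2.1) *holds. If $\alpha_1$ is slowly varying, then $(I_n-EI_n)/s_n\to N(0,1)$ in distribution and $\Delta_n\to0$.*

For bounded $A$ the function $\alpha_1$ is eventually constant. Theorem 1 then dispenses with the restrictions $p\le3$ and $n^2h^{3p}\to\infty$ of Hall's Theorem 4. It does, however, centre at the exact mean, and our other assumptions are somewhat stronger than his.

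The next result is the converse.

**THEOREM 2.** *Assume* (a)–(e) *and* (2.1), *and that $t_{n+1}/t_n$ is bounded. Suppose $\alpha_1$ is not slowly varying. Then there are nonrandom functions $\psi_n\ge0$ such that, with $Z_n=\sum_{i\le n}\psi_n(X_i)$, the pair*

$$\big((I_n-EI_n)/s_n,\ (Z_n-EZ_n)/(ns_n)\big)$$

*converges along a subsequence to a centred bivariate normal law with strictly negative covariance. In particular, $\limsup\Delta_n>0$.*

The function $\psi_n$ vanishes unless $nh^pf$ lies between two fixed positive constants. Thus the dependence is produced by windows which contain a bounded expected number of observations.

To illustrate, take $A=\mathbb R^p$. If $w=f$ is a normal density, Theorem 1 applies with $\alpha_1(s)$ of order $(\log s)^{p/2}$. Next take $w=f^r$ with $r\ge1$. For $r\ge3/2$, $\alpha_1$ is bounded, so Theorem 1 applies to every design satisfying (b). For $r<3/2$, Theorem 2 applies to the Student density

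$$f(x)=\text{const.}\,(1+|x|^2/\nu)^{-(p+\nu)/2}\tag{2.2}$$

whenever $\nu>0$ is so small that $(2r-2)(p+\nu)<p$. So $3/2$ is the smallest exponent $r\ge1$ that secures independence for all these designs.

For prediction error under (2.2) we can classify every bandwidth sequence satisfying (e).

**THEOREM 3.** *Assume* (a)–(e), *with $A=\mathbb R^p$, $w=f$ given by* (2.2) *for some $0<\nu<\infty$, and $\alpha_2>0$. Then*

$$EI_n\asymp h^4+(nh^p)^{-\nu/(p+\nu)},$$

*which is of smallest order when $h\asymp h_0\equiv n^{-1/(p+4+4p/\nu)}$. Moreover, $\Delta_n\to0$ if and only if $h/h_0\to\infty$.*

It is natural to ask whether a variable bandwidth, or some quite different method, would do better. We now drop (a)–(e). Let $Y=\mu(X)+\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$. Let $f$ be known and positive, with

$$f(x)\le Cf(y)\quad\text{whenever }|x-y|\le1.\tag{2.3}$$

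Fix $\beta>0$. Let $\mathcal H$ be the class of functions whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by 1, those of highest order being Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant 1. For any estimator $\tilde\mu_n$, possibly randomized, put $I_n=\int(\tilde\mu_n-\mu)^2f$ and define $\Delta_n(\mu)$ by (1.1). Set

$$r_n=\int f\,\min\{1,(nf)^{-2\beta/(2\beta+p)}\}.$$

We consider the two requirements

$$\sup_{\mu\in\mathcal H}E_\mu I_n=O(r_n),\tag{2.4}$$

$$\sup_{\mu\in\mathcal H}\operatorname{var}_\mu I_n=O(r_n/n).\tag{2.5}$$

The second reflects Hall's norming: his asymptotic variance has order $n^{-2}h^{-p}+n^{-1}h^4$, which is $n^{-1}$ times the order of the error itself. Whether these requirements are compatible with independence is decided by

$$\Theta=\lim_{L\to\infty}\limsup_{n\to\infty}\,r_n^{-1}P\{nf(X)\le L\}.$$

**THEOREM 4.** *In the normal error model with* (2.3), *the minimax risk over $\mathcal H$ is of order $r_n$, and estimators satisfying* (2.4) *and* (2.5) *exist.*

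(i) *If $\Theta<\infty$, one such estimator has $\sup_{\mu\in\mathcal H}\Delta_n(\mu)\to0$.*

(ii) *If $\Theta=\infty$, every estimator satisfying* (2.4) *has*

$$\limsup_{n\to\infty}\,(n/r_n)\sup_{\mu\in\mathcal H}\operatorname{var}\{E_\mu(I_n\mid X_1,\dots,X_n)\}>0.\tag{2.6}$$

*If it also satisfies* (2.5), *there is a fixed $\mu\in\mathcal H$ for which $\limsup\Delta_n(\mu)>0$.*

For the density (2.2), $P\{nf(X)\le L\}\sim\text{const.}\,(L/n)^{\nu/(p+\nu)}$, and integration gives:

| Degrees of freedom | Order of $r_n$ | $\Theta$ |
|---|---|---|
| $\nu>2\beta$ | $n^{-2\beta/(2\beta+p)}$ | $0$ |
| $\nu=2\beta$ | $n^{-2\beta/(2\beta+p)}\log n$ | $0$ |
| $\nu<2\beta$ | $n^{-\nu/(p+\nu)}$ | $\infty$ |

With two derivatives, as in Hall's paper, the boundary is therefore at four degrees of freedom in every dimension.

When $\nu<2\beta$, the last assertion of (ii) needs both of its hypotheses. The construction in the proof achieves (2.5) and independence if the risk may exceed $r_n$ by a factor diverging arbitrarily slowly; see (3.15). And if (2.5) is dropped, the dependence can be hidden by injecting noise into the estimator, as we note at the end of Section 3.

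## 3. Proofs

The letters $C$ and $c$ stand for positive constants not depending on $n$ or $x$, and $n$ is taken sufficiently large. We write $E'$ for expectation given the sample size and the design. Four lemmas prepare the proofs of Theorems 1–3. They use Poissonization, whose role in limit theory for global errors is surveyed by Berlinet (1999). Extend the sample to an infinite sequence, and let $N$ be an independent Poisson variable with mean $n$. The first $N$ observations form the *Poisson sample*.

Define

$$\lambda=tf,\quad\Lambda=1+\lambda,\quad\omega=\lambda/\Lambda,\quad\ell=1+|\log f|,\quad g_n=n^{-2}h^{-p},$$

$$V(s)=\int_{A\cap\{f>1/s\}}v^2,\qquad M(s)=\int_Av^2\min(sf,1)^3,\qquad a_n^2=g_nM+n^{-1}h^4,$$

where $M=M(t)\ge V(t)\ge c$. Note that $s_n\le Ca_n$, and that $\int_Af\ell^r<\infty$ for every $r$. Since $\sigma$ is bounded above and below, $\alpha_1$ and $V$ have comparable increments. Hence one is slowly varying if and only if the other is.

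Let $G=A\cap\{f\ge n^{-10/\delta}\}$. It contains $A\cap\{\lambda\ge1\}$, and $\int_{A\setminus G}f\le Cn^{-10}$. Because $E(\hat\mu_n-\mu)^2$ is bounded on $A$, the set $A\setminus G$ contributes $o(a_n)$ to $I_n$ in $L^1$.

By (b), $\log\ell$ is Lipschitz on $A^+$, and $\ell\le C\log n$ on $G$. Hence, uniformly for $x\in G$ and $|y-x|$ at most a fixed multiple of $h$,

$$f(y)/f(x)\ \text{ and }\ w(y)/w(x)\ \text{ equal }\ 1+O\{h\ell(x)\}=1+o(1).\tag{3.1}$$

Let $\partial_n$ be the part of $G$ within $2h$ of the boundary of $A$. Then

$$\int_{\partial_n}v^2\min(\lambda,1)^3=o(M).\tag{3.2}$$

Indeed, for any fixed $j$, the layer along one face has $j$ disjoint inward translates in $A$, by multiples of $2h$. By (3.1), the integrals over these translates are asymptotically equal.

For a sample of any size and $x\in G$, put $K_i=K\{(x-X_i)/h\}$, $D=\sum K_i$ and $W_i=K_i/D$, with $W_i=0$ if $D=0$. With $\varepsilon_i=Y_i-\mu(X_i)$, define

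$$\eta=\sum W_i\varepsilon_i,\qquad b=\sum W_i\{\mu(X_i)-\mu(x)\},\qquad S=\sum W_i^2\sigma^2(X_i).$$

The squared error at $x$ equals $\tau+b^2+\zeta$, where

$$\tau=S+(\mu_0-\mu)^21\{D=0\},\qquad\zeta=\eta^2-S+2b\eta.$$

Here $\tau$ and $b$ depend only on the design, $\tau\le C$, $|b|\le Ch$ and $E'\zeta=0$. For sample size $m$, let $T_m$, $T_m^b$ and $\xi_m$ be the integrals of $\tau w$, $b^2w$ and $\zeta w$ over $G$. Finally put

$$u=\frac{1\{D>0\}}{1+D},\qquad b_0=\frac{E[K_1\{\mu(X_1)-\mu(x)\}]}{EK_1},\qquad\tilde b=b-b_01\{D>0\}.$$

Since $K$ is bounded, $W_i\le Cu$ and $\sum W_i^2\le Cu$.

**LEMMA 1.** *Let the sample be Poisson, or have a fixed size in $[n/2,2n]$. Uniformly on $G$, for fixed $r,r'\ge0$ not both zero,*

$$P(D>0)\le C\omega,\qquad E(u^r|\tilde b|^{r'})\le C\omega\Lambda^{-r}(h\Lambda^{-1/2})^{r'},\qquad|b_0|\le Ch^2\ell,\tag{3.3}$$

*and for $2\le r\le q$,*

$$E|\zeta|^r\le C\omega(\Lambda^{-r}+h^{2r}\ell^r\Lambda^{-r/2}).\tag{3.4}$$

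*Also, $b_0/h^2\to\gamma/f$ locally uniformly on $A$.*

PROOF. By (3.1), both $ED$ and the expected number of design points within $h$ of $x$ are of order $\lambda$. This gives the first bound in (3.3). For $\lambda\le1$ it also gives the second, since $u\le1$, $|\tilde b|\le Ch$, and both vanish when $D=0$.

For $\lambda>1$, Bernstein's inequality yields

$$P(|D-ED|>ED/2)\le2e^{-c\lambda}.\tag{3.5}$$

Moreover, $D\tilde b=\sum K_i\{\mu(X_i)-\mu(x)-b_0\}$ has centred terms bounded by $Ch$, and variance at most $Ch^2\lambda$. Its absolute moment of order $r'$ is thus at most $C(h^2\lambda)^{r'/2}$. The second bound follows on separating the event in (3.5) from its complement.

The assertions about $b_0$ follow from Taylor's formula, (a) and (3.1).

By (c) and the Marcinkiewicz–Zygmund inequality,

$$E'\Big|\sum z_i\varepsilon_i\Big|^r\le C\Big(\sum z_i^2\Big)^{r/2},\qquad2\le r\le2q,\tag{3.6}$$

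for coefficients $z_i$ which depend on the design and vanish when $X_i\notin A^+$. Hence $E'|\zeta|^r\le C(u^r+|b|^ru^{r/2})$ for $2\le r\le q$, and (3.4) follows from (3.3). ∎

Suppose $U(x)$ is determined by the observations within $h$ of $x$. For the Poisson sample, $U(x)$ and $U(y)$ are independent when $|x-y|>2h$. Since $h^pw^2=g_nv^2\lambda^2$, it follows that

$$\operatorname{var}\int_GUw\le Cg_n\int_Gv^2\lambda^2\operatorname{var}U(x)\,dx.\tag{3.7}$$

If $E'U=0$, the same bound holds for fixed sample sizes, by conditioning on the design. We shall compare variances with the function $R=\omega(\Lambda^{-2}+h^4\ell^2\Lambda^{-1})$. For any measurable $G'\subseteq G$ it satisfies

$$g_n\int_{G'}v^2\lambda^2R\le g_n\int_{G'}v^2\omega^3+Cn^{-1}h^4\int_{G'}f\ell^2\le Ca_n^2.\tag{3.8}$$

**LEMMA 2.** *We have $\operatorname{var}\xi_N\le Ca_n^2$ and $\operatorname{var}T_N\le Cg_n\int_Gv^2\omega^3/\Lambda$. Furthermore,*

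$$I_n-EI_n=T_N-ET_N+\xi_N+o_p(a_n).\tag{3.9}$$

PROOF. The bound for $\xi_N$ follows from (3.4), (3.7) and (3.8). The rest is proved in three steps.

(i) *Deleting one observation.* Let a superscript $(i)$ indicate that observation $i$ has been removed. We claim that

$$|\tau-\tau^{(i)}|\le CW_iu,\qquad|b^2-(b^{(i)})^2|\le CW_i(h|b|+h^2u).\tag{3.10}$$

If $W_i>1/2$, then $u\ge c$ and both bounds are immediate. Otherwise, deletion leaves $1\{D=0\}$ unchanged and divides the other weights by $1-W_i$. Then $|S-S^{(i)}|\le C(W_iS+W_i^2)$ and $|b-b^{(i)}|\le ChW_i$, which gives (3.10).

For a bounded function $U$ of a Poisson sample, the Poincaré inequality and Mecke's formula give $\operatorname{var}U\le E\sum_i(U-U^{(i)})^2$ (Last and Penrose, 2018, Chapters 4 and 18). With (3.3) and (3.10), this yields

$$\operatorname{var}\tau\le CEu^3\le C\omega\Lambda^{-3},\qquad\operatorname{var}b^2\le CE(h^2b^2u+h^4u^3)\le Ch^2R.$$

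By (3.7) and (3.8) we obtain the stated bound for $T_N$, and also $\operatorname{var}T_N^b=o(a_n^2)$.

(ii) *Changing the sample size in $T+T^b$.* For $n/2\le m\le2n$, exchangeability, (3.10) and (3.3) give

$$E|(T+T^b)_m-(T+T^b)_{m-1}|\le\frac Cn\int_Gw\,E(u+h|b|)\le\frac Cn\int_Gvf\,(\omega\Lambda^{-1}+h^3\ell+h^2\Lambda^{-1/2}).$$

Dominated convergence shows that $\int_Af\Lambda^{-1/2}\to0$. Since $f/\Lambda=\omega/t$, the Cauchy–Schwarz inequality gives

$$\Big(\int_Gvf\omega/\Lambda\Big)^2\le\frac Mt\int_Af/\Lambda=o(M/t).$$

Each increment is therefore $o(n^{-1/2}a_n)$ in $L^1$, uniformly in $m$. Now $E|N-n|\le n^{1/2}$, the variable $T+T^b$ is bounded, and $P(N\notin[n/2,2n])$ is exponentially small. Hence

$$E|(T+T^b)_N-(T+T^b)_n|=o(a_n).$$

(iii) *Changing the sample size in $\xi$.* Take $n/2\le m^*\le m\le2n$, and use a star for quantities computed from the first $m^*$ observations. Put $\phi=1-m^*/m$, $\rho=\sum_{i>m^*}W_i$ and $\bar u=u+u^*$. Then $\sum|W_i-W_i^*|\le2\rho$, so that $\sum(W_i-W_i^*)^2\le C\rho\bar u$. By exchangeability, $E\rho^2\le E\rho\le C\phi\omega$. Now

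$$\eta^2-\eta^{*2}=(\eta-\eta^*)(\eta+\eta^*),\qquad b\eta-b^*\eta^*=b_0(\eta-\eta^*)+\tilde b\eta-\tilde b^*\eta^*.$$

Using (3.6), the Cauchy–Schwarz inequality and (3.3), we find

$$E(\zeta-\zeta^*)^2\le CE(\rho\bar u^2+b_0^2\rho\bar u+\tilde b^2u+\tilde b^{*2}u^*)\le C(\phi^{1/2}+h^2)R.$$

Thus $E(\xi_m-\xi_{m^*})^2\le C(\phi^{1/2}+h^2)a_n^2$. Conditioning on $N$ gives $\xi_N-\xi_n=o_p(a_n)$. Together the three steps prove (3.9). ∎

Let $\bar\xi_N$ be computed like $\xi_N$, from the same design and a conditionally independent second set of responses. Let $Z_m=\sum_{i\le m}\psi_n(X_i)$, where $0\le\psi_n\le v$ on $A$, and $\psi_n$ vanishes outside $A\cap\{1\le\lambda\le C\}$ for a fixed $C$. Then $\operatorname{var}(Z_N/n)=n^{-1}\int\psi_n^2f\le Cg_nM$. Also $EZ_N=EZ_n$, and

$$E|Z_N-Z_n|\le n^{1/2}E\psi_n(X)\le(\operatorname{var}Z_N)^{1/2}P\{\psi_n(X)>0\}^{1/2}=o(na_n).\tag{3.11}$$

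**LEMMA 3.** *The vector*

$$a_n^{-1}\big(T_N-ET_N,\ \xi_N,\ \bar\xi_N,\ (Z_N-EZ_N)/n\big)$$

*has a bounded covariance matrix. Along any subsequence on which that matrix converges, the vector converges to the centred normal law with the limiting covariance.*

PROOF. Boundedness has been shown. We use Theorem 2.6 of Chen and Shao (2004). It concerns finitely many centred variables, indexed by points of $\mathbb Z^p$, which are $m$-dependent and whose sum has variance one. For $2<q\le3$, the Kolmogorov distance of the sum from $N(0,1)$ is at most $C(m,p)$ times the sum of their absolute $q$th moments.

Split each coordinate of our vector over a grid of cubes of side $h$. Only finitely many cubes meet $G$, by (3.1), and their contributions are 3-dependent. By the Cramér–Wold device it is enough to show that, before division by $a_n$, the centred $q$th moments sum to $o(a_n^q)$. Linear combinations whose limiting variance is zero need no argument.

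We have $E|\tau-E\tau|^q\le C\omega\Lambda^{-q}$. For $\lambda\le1$ this holds because $\tau$ is bounded and is constant on $\{D=0\}$. For $\lambda>1$ it follows from (3.3) and (3.5). By (3.4) and Jensen's inequality on each cube, the sum of $q$th moments for each of the first three coordinates is at most

$$Ch^{p(q-1)}\int_Gw^q\omega(\Lambda^{-q}+h^{2q}\ell^q\Lambda^{-q/2})\le Cn^{-q}h^{-p}(M+t^{q/2}h^{2q})\le Ca_n^qh^{p(q/2-1)}.$$

The contribution of a cube to $Z_N$ is compound Poisson, with bounded jumps and a bounded expected number of nonzero jumps. Its centred $q$th moment is thus at most $C$ times its variance. The sum for the fourth coordinate is therefore at most $Cn^{-q}h^{-p}M=o(a_n^q)$. ∎

The last lemma identifies the source of dependence.

**LEMMA 4.** *There is a constant $L\ge2$ with the following property. Fix $L'>2L$ and a continuous function $\chi$, with values in $[0,1]$, which equals 1 on $[2L,L']$ and vanishes outside $[L,2L']$. If $\psi_n=v\chi(\lambda)1_A$, then*

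$$\operatorname{cov}(T_N,Z_N/n)\le-cg_n\int_Av^2\chi(\lambda)+o(g_nM).$$

PROOF. Let $N_x$ count the points of the Poisson design within $h$ of $x$, and suppose $\lambda(x)\ge1$. Put

$$F=\sum K_i^2\sigma^2(X_i),\qquad F_0=F/EF-1,\qquad D_0=D/ED-1.$$

Both $EF$ and $ED$ are of order $\lambda$, and the fourth moments of $F_0$ and $D_0$ are $O(\lambda^{-2})$. On $\{|D_0|\le1/2\}$ expand $\tau=F/D^2$, and on the complement use (3.5). This gives

$$\Big\|\tau-\frac{EF}{(ED)^2}(1+F_0-2D_0)\Big\|_2\le C\lambda^{-2}.$$

For a Poisson sample, $\operatorname{cov}(F_0,N_x)=\operatorname{cov}(D_0,N_x)=1$ and $\operatorname{var}N_x\le C\lambda$. Consequently

$$\operatorname{cov}(\tau,N_x)=-EF/(ED)^2+O(\lambda^{-3/2})\le-c/\lambda\qquad\text{for }\lambda\ge L,\tag{3.12}$$

provided $L$ is chosen large enough.

Only the terms of $Z_N$ with $|X_i-x|\le h$ contribute to $\operatorname{cov}\{\tau(x),Z_N\}$. By (3.1), this covariance vanishes unless $L/2\le\lambda(x)\le4L'$, and in that range it is $O\{v(x)\}$. If in addition $x\notin\partial_n$, then $\psi_n(y)=\psi_n(x)+o\{v(x)\}$ uniformly for $|y-x|\le h$, so that

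$$\operatorname{cov}\{\tau(x),Z_N\}=\psi_n(x)\operatorname{cov}\{\tau(x),N_x\}+o\{v(x)\}.$$

Multiply by $w/n=g_nv\lambda$, integrate over $G$, and apply (3.12) and (3.2). ∎

**PROOF OF THEOREM 1.** We derive the conclusion from the two conditions

$$a_n=O(s_n),\qquad g_n\int_{A\cap\{\lambda\le L\}}v^2\min(\lambda,1)^3=o(a_n^2)\quad\text{for every fixed }L\ge1.\tag{3.13}$$

These hold under the hypotheses of the theorem. The integral in (3.13) is at most

$$V(t)-V(t/L)+\sum_{i\ge0}8^{-i}\{V(2^{i+1}t)-V(2^it)\}.$$

This is $o\{V(t)\}$, because $\sup_{s\ge t}V(2s)/V(s)\to1$. In particular $M\sim V(t)$, and so either $\alpha_2>0$ or (2.1) gives $a_n=O(s_n)$.

Choose $L_n\to\infty$ so slowly that $L_n=o(t)$ and (3.13) remains true with $L=2L_n$. Put $H=A\cap\{\lambda>L_n\}$. Lemma 2 gives $\operatorname{var}T_N=o(a_n^2)$. By (3.4), (3.7) and (3.8), the part of $\xi_N$ arising from $G\setminus H$ also has variance $o(a_n^2)$.

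On $H$ we compare $\zeta$ with

$$\zeta_0=\lambda^{-2}\sum_{i\ne j}K_iK_j\varepsilon_i\varepsilon_j+2b_0\lambda^{-1}\sum_iK_i\varepsilon_i,$$

whose two terms correspond to the two leading random terms in Hall's expansion. With $J=D/\lambda$,

$$\zeta-\zeta_0=\sum_iW_i^2\{\varepsilon_i^2-\sigma^2(X_i)\}+(1-J^2)\sum_{i\ne j}W_iW_j\varepsilon_i\varepsilon_j+2\{\tilde b+b_0(1-J)\}\eta.$$

Hence

$$E'(\zeta-\zeta_0)^2\le C\{u^3+(1-J^2)^2u^2+\tilde b^2u+b_0^2(1-J)^2u\}.$$

Uniformly on $H$, $J\to1$ in every $L^r$. By (3.3), $E(\zeta-\zeta_0)^2=o(R)$ uniformly on $H$. It follows from (3.7) and (3.8) that $\xi_N-\int_H\zeta_0w$ is $o(a_n)$ in $L^2$.

Conditioning on the design and applying Mecke's formula, we find

$$\operatorname{cov}\{\zeta_0(x),\zeta_0(y)\}=2\Gamma(x,y)^2+4b_0(x)b_0(y)\Gamma(x,y),$$

where

$$\Gamma(x,y)=\frac n{\lambda(x)\lambda(y)}\int K\Big(\frac{x-z}h\Big)K\Big(\frac{y-z}h\Big)\sigma^2(z)f(z)\,dz.$$

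By (3.1) and (c), $\Gamma(x,x+hz)=\{1+o(1)\}\sigma^2(x)K_2(z)/\lambda(x)$ uniformly. The first term of the covariance therefore contributes

$$\{2+o(1)\}\,g_n\int_H\sigma^4(x)v^2(x)\int K_2^2(z)1\{x+hz\in H\}\,dz\,dx$$

to the variance of $\int_H\zeta_0w$. The indicator equals 1 on the support of $K_2$ if $\lambda(x)>2L_n$ and $x\notin\partial_n$. By (3.2) and the choice of $L_n$, this contribution is $g_n\alpha_1(t)+o(a_n^2)$.

The second term contributes $n^{-1}h^4\{\alpha_2+o(1)\}$. This follows from Lemma 1, the identity $\int K_2=1$, and dominated convergence with dominating function $Cf(x)\ell^2(x)K_2(z)$. Thus $\operatorname{var}\xi_N\sim s_n^2$.

To obtain independence we use two conditional copies, a device of Hoeffding (1952). The variables $\xi_N/s_n$ and $\bar\xi_N/s_n$ are uncorrelated, so by Lemma 3 they converge to independent standard normal variables. For real $y$,

$$E\big|E'e^{iy\xi_N/s_n}-e^{-y^2/2}\big|^2=Ee^{iy(\xi_N-\bar\xi_N)/s_n}-2e^{-y^2/2}\operatorname{Re}Ee^{iy\xi_N/s_n}+e^{-y^2}\to0.$$

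In view of (3.9), for any events $B_n$ determined by $X_1,\dots,X_n$,

$$E\big[1_{B_n}e^{iy(I_n-EI_n)/s_n}\big]-P(B_n)e^{-y^2/2}\to0.$$

Along any subsequence on which $P(B_n)$ is bounded away from zero, the conditional distribution function of $(I_n-EI_n)/s_n$ given $B_n$ therefore converges uniformly to the standard normal. Events whose probability tends to zero contribute nothing to (1.1) in the limit. Both conclusions follow. ∎

**PROOF OF THEOREM 2.** Take $L$ from Lemma 4. We first show that the conclusion holds whenever, for some fixed $L'>2L$ and along some subsequence,

$$g_n\int_{A\cap\{2L\le\lambda\le L'\}}v^2\ge ca_n^2.\tag{3.14}$$

Along this subsequence $s_n\asymp a_n$. Choose $\psi_n$ as in Lemma 4. Since $\operatorname{cov}(\xi_N,Z_N)=0$, we have $\operatorname{cov}(T_N+\xi_N,Z_N/n)\le-cs_n^2$. By Lemma 3, (3.9) and (3.11), the pair in the theorem converges along a further subsequence to a centred normal law with correlation $\varrho<0$. Then

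$$P(Z_n\le EZ_n,\ I_n\le EI_n)-P(Z_n\le EZ_n)P(I_n\le EI_n)\to(2\pi)^{-1}\arcsin\varrho\ne0.$$

It remains to establish (3.14). Put $d_j=V(2^{j+1})-V(2^j)$. As $V$ is not slowly varying, $d_j\ge cV(2^j)>0$ for infinitely many $j$. For each such $j$, choose $m\ge j$ to maximize $4^{-m}d_m$. The maximum exists because $V(s)\le Cs$. Then $d_i\le4^{i-m}d_m$ for all $i\ge j$, and so

$$M(2^m)\le V(2^j)+\sum_{j\le i<m}d_i+\sum_{i\ge m}8^{m-i}d_i\le Cd_m.$$

Let $n$ be the first index for which $t_n\ge4L2^m$. As $t_{n+1}/t_n$ is bounded, $t_n\le L'2^m$ for a fixed $L'$. On the set $A\cap\{2^{-m-1}<f\le2^{-m}\}$ we then have $2L\le\lambda\le L'$. The integral in (3.14) is thus at least $d_m$, while

$$M(t_n)\le L'^3M(2^m)\le Cd_m.$$

Finally, (2.1) gives $a_n^2\le Cg_nM(t_n)$. This proves (3.14). ∎

**PROOF OF THEOREM 3.** Put $\theta=p/(p+\nu)<1$. Here $v=1$ and $V(s)\sim\text{const.}\,s^\theta$. Hence $M\asymp t^\theta$ and $\int f/\Lambda\asymp t^{\theta-1}$. By (3.3) and (3.5), $E(\tau+b^2)\le C(\Lambda^{-1}+h^4\ell^2)$ on $G$. This gives the upper bound for $EI_n$.

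For the lower bound, suppose $\lambda(x)\ge1$. With probability at least $c$, we have $D>0$ and at most $C\lambda$ of the weights are nonzero. Thus $ES\ge c/\lambda$, and $EI_n\ge cV(t)/t\ge ct^{\theta-1}$. Since $\alpha_2>0$, there is a ball on which $|\gamma|$ is bounded away from zero. On that ball Lemma 1 gives $Eb^2\ge ch^4-Ch^2/t$. As $h^2/t=o(t^{\theta-1})$, the order of $EI_n$ is as stated.

Next,

$$n^{-1}h^4/(g_nM)\asymp h^4t^{1-\theta}=(h/h_0)^{4+p(1-\theta)}.$$

If $h/h_0\to\infty$, then (3.13) holds, and so $\Delta_n\to0$. Otherwise $a_n^2\le Cg_nM$ along a subsequence. The set $\{2L\le\lambda\le4L\}$ has volume of order $t^\theta$, so (3.14) holds along that subsequence, and $\limsup\Delta_n>0$. ∎

**PROOF OF THEOREM 4.** We start afresh with notation. Put $a=2\beta/(2\beta+p)$. Partition $\mathbb R^p$ into unit cubes $U$, and let $m_U=nP(X\in U)$. By (2.3), $m_U\asymp nf$ on $U$, and

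$$nr_n\asymp\sum_U\min(m_U,m_U^{1-a}).$$

*Step 1: construction.* Let $1\le L_n=o(n)$. Where $m_U<L_n$, estimate $\mu$ by zero. Divide each remaining $U$ into $\lceil m_U^{1/(2\beta+p)}\rceil^p$ congruent cubes $Q$, called cells. If $l_Q$ is the side of $Q$, then

$$m_Q\equiv nP(X\in Q)\asymp m_U^a\asymp l_Q^{-2\beta}.$$

The number $d_n$ of cells tends to infinity and is at most $Cnr_n$.

On $Q$, let the vector $\varphi$ be a basis for the polynomials of degree less than $\beta$, orthonormal for the law of $X$ given $X\in Q$. By (2.3) and scaling, $|\varphi|\le C$ on $Q$. Write $\mu=\theta^T\varphi+e$ on $Q$, with $e$ orthogonal to $\varphi$. Then $|\theta|\le1$. The projection is bounded in the supremum norm, so Taylor's formula gives $|e|\le Cl_Q^\beta\le Cm_Q^{-1/2}$.

With sums taken over $X_i\in Q$, put

$$\Gamma=m_Q^{-1}\sum\varphi(X_i)\varphi(X_i)^T,\qquad b=m_Q^{-1/2}\sum\varphi(X_i)e(X_i).$$

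Estimate $\mu$ on $Q$ by $\hat\theta^T\varphi$, where $\hat\theta$ is the least squares estimate if $\|\Gamma-\mathrm{Id}\|\le1/2$, and $\hat\theta=0$ otherwise. In the first case

$$m_Q^{1/2}(\hat\theta-\theta)=\Gamma^{-1}b+\Gamma^{-1/2}G_Q,\qquad G_Q=(m_Q\Gamma)^{-1/2}\sum\varphi(X_i)\varepsilon_i.$$

In the second case let $G_Q$ be an auxiliary standard normal vector. Given the design, the $G_Q$ are independent standard normal vectors, so they are independent of the design. We have

$$nI_n=A_n+\sum_Q|G_Q|^2+\sum_QR_Q,\qquad R_Q=m_Q|\hat\theta-\theta|^2-|G_Q|^2,$$

where $A_n$ is nonrandom and $0\le A_n\le Cd_n+nP\{nf(X)\le CL_n\}$.

Both for the actual design and for its Poisson version,

$$E\|\Gamma-\mathrm{Id}\|^2\le C/m_Q,\qquad E|b|^4\le C/m_Q^2,\qquad P(\|\Gamma-\mathrm{Id}\|>1/2)\le Ce^{-cm_Q}.$$

In the first case above, $|R_Q|\le C(\|\Gamma-\mathrm{Id}\||G_Q|^2+|b||G_Q|+|b|^2)$. In the second, $|R_Q|\le m_Q+|G_Q|^2$. Hence $ER_Q^2\le C/m_Q$ for both designs.

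For the Poisson design the $R_Q$ are independent. To return to the actual design, split the cells into at most three groups, each of probability at most $1/2$. This is possible because $\max_QP(X\in Q)\to0$. On a set of probability $z\le1/2$, the law of the actual point configuration has, relative to its Poisson counterpart, the density

$$P\{\mathrm{Poisson}(n-nz)=n-j\}\big/P\{\mathrm{Poisson}(n)=n\},$$

where $j$ is the number of points in the set. Stirling's formula bounds this density by an absolute constant. Centring each group's sum at its Poisson mean, we conclude that

$$\operatorname{var}\sum_QR_Q\le C\sum_Qm_Q^{-1}\le Cd_nL_n^{-a}.$$

Uniformly over $\mathcal H$, therefore,

$$E_\mu I_n\le Cr_n+P\{nf(X)\le CL_n\},\qquad\operatorname{var}_\mu I_n\le Cr_n/n.\tag{3.15}$$

The choice $L_n=1$ gives (2.4) and (2.5).

Now suppose $L_n\to\infty$. Then $n(I_n-E_\mu I_n)$ differs by $o_p(d_n^{1/2})$, uniformly in $\mu$, from a centred chi-square variable which is independent of the design and has degrees of freedom proportional to $d_n$. That variable is asymptotically normal, so $\sup_\mu\Delta_n(\mu)\to0$. If $\Theta<\infty$, we may let $L_n$ diverge so slowly that $P\{nf(X)\le CL_n\}=O(r_n)$. This proves (i).

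*Step 2: the minimax rate.* Take $L_n=1$, and count the cubes with $m_U<1$ as additional cells of side 1. In each cell place a rescaled smooth bump of height $\pm cl_Q^\beta$. For small $c$, every choice of signs gives a member of $\mathcal H$. The squared $L^2(f)$ norm of the bump in $Q$ is of order $l_Q^{2\beta}m_Q/n\le C/n$. Changing one sign therefore changes the law of the sample by a bounded Kullback–Leibler divergence. The squared norms have a sum of order $r_n$. Assouad's lemma (Tsybakov, 2009, Chapter 2), applied to finitely many cells carrying half of that sum, bounds the minimax risk below by $cr_n$.

*Step 3: the lower bound on design fluctuations.* Suppose $\Theta=\infty$ and $\sup_\mu E_\mu I_n\le C_0r_n$. The idea is that a bump of random sign, placed in a cube with no observations, raises the expected loss by a known amount whatever the estimator. An estimator with small risk must pay less than this on average over all designs. Its loss must therefore be correlated with the pattern of empty cubes.

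Let $\Phi_U$ be translates of one nonzero smooth bump, with $\Phi_U$ supported inside $U$. Take the bump so small that $\sum\theta_U\Phi_U\in\mathcal H$ whenever all $|\theta_U|\le1$. Put $w_U=\int\Phi_U^2f$, so that $w_U\ge cm_U/n$. Let $\mathcal U_n=\{U:1<m_U\le L\}$.

The cubes with $m_U\le1$ have total probability $O(r_n)$. Since $\Theta=\infty$, we can fix $L$ so that

$$\sum_{U\in\mathcal U_n}w_U\ge(2C_0+1)r_n\tag{3.16}$$

for all $n$ in an infinite set $\mathcal N$. Thin $\mathcal N$ until successive ratios exceed $L$. The families $\mathcal U_n$, $n\in\mathcal N$, are then disjoint. Note also that $\#\mathcal U_n\le Cnr_n$.

Choose $\mu=\sum\theta_U\Phi_U$ at random, independently of the design, the errors and any randomization in the estimator, as follows. Independently for each $n\in\mathcal N$, draw $z_n$ uniformly from $[1/4,3/4]$. Given $z_n$, let the $\theta_U$, $U\in\mathcal U_n$, be independent and equal to $0,1,-1$ with probabilities $1-z_n,\ z_n/2,\ z_n/2$. Set all other coefficients to zero. From now on $E$ includes this randomization.

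Fix a large $n\in\mathcal N$, write $z=z_n$, and let sums run over $\mathcal U_n$. Define

$$g(z)=E(I_n\mid z),\qquad S_U=\frac{\theta_U^2-z}{z(1-z)}.$$

The function $g$ is a polynomial, with values in $[0,C_0r_n]$ for $0\le z\le1$. Differentiating the product probabilities gives

$$g'(z)=\sum E(I_nS_U\mid z).\tag{3.17}$$

Let $J_U$ indicate that $U$ contains no design point, and put $p_U=EJ_U=(1-m_U/n)^n\ge e^{-2L}$. When $J_U=1$ the data, and hence $\tilde\mu_n$, do not involve $\theta_U$. On that event

$$I_n=I_n\big|_{\theta_U=0}-2\theta_U\int\tilde\mu_n\Phi_Uf+\theta_U^2w_U.$$

Given $z$, we have $ES_U=E\theta_US_U=0$ and $E\theta_U^2S_U=1$. Therefore

$$E(I_nS_UJ_U\mid z)=p_Uw_U.\tag{3.18}$$

Put $Z=\sum S_U(J_U/p_U-1)$. Combining (3.16)–(3.18) and averaging over $z$, we obtain

$$E(I_nZ)=\sum w_U-2\{g(3/4)-g(1/4)\}\ge r_n.$$

Now $Z$ is a function of $z$, $\mu$ and the design, and has mean zero given $z$ and $\mu$. So with $T=E_\mu(I_n\mid X_1,\dots,X_n)-E_\mu I_n$, we have

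$$E(TZ)\ge r_n.\tag{3.19}$$

Given $z$ and the design, $Z$ is a sum of at most $Cnr_n$ independent, centred, uniformly bounded variables. Hence $EZ^4\le C(nr_n)^2$. By (3.19) and the Cauchy–Schwarz inequality, $ET^2\ge cr_n/n$. This proves (2.6).

*Step 4: failure of independence.* Suppose also that $\operatorname{var}_\mu I_n\le s^2\equiv Cr_n/n$ for all $\mu\in\mathcal H$. For fixed $\mu$, let $F$ be the distribution function of $I_n$, and $F_X$ its conditional distribution function given the design. Taking $B=\{F_X(y)>F(y)\}$ in (1.1), and separately using Chebyshev's inequality, we get

$$E_\mu|F_X(y)-F(y)|\le2\min\{\Delta_n(\mu),\ s^2/(y-E_\mu I_n)^2\}.$$

Since $T=\int(F-F_X)\,dy$, integration gives $E_\mu|T|\le8s\Delta_n(\mu)^{1/2}$. Also $ET^2\le s^2$. By (3.19) and Hölder's inequality,

$$r_n\le(E|T|)^{1/2}(ET^2)^{1/4}(EZ^4)^{1/4}\le Cr_n\{E\Delta_n(\mu)^{1/2}\}^{1/2}.$$

Thus $E\Delta_n(\mu)^{1/2}\ge c$ for all large $n\in\mathcal N$.

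We pass to a single regression function in the usual way for individual lower bounds (compare Antos, Györfi and Kohler, 2000). The law of $\mu$ does not depend on $n$, and $\Delta_n\le1$. Fatou's lemma therefore gives $E\limsup\Delta_n(\mu)^{1/2}\ge c$. Some fixed $\mu\in\mathcal H$ must have $\limsup\Delta_n(\mu)>0$, which completes the proof of (ii). ∎

Finally we show that (2.5) cannot be omitted from the last assertion. Take the Student design with $\nu<2\beta$, and the estimator of Step 1 with $L_n=1$. Add to it $r_n^{1/2}\xi\Phi_U$, where $U$ is a fixed cube and $\xi$ is an independent standard normal variable. Condition (2.4) still holds. The original loss has standard deviation $o(r_n)$, and its part on $U$ has mean $O(n^{-a})=o(r_n)$. The new loss is therefore a constant plus $r_n\{w_U\xi^2+o_p(1)\}$, and is asymptotically independent of the design.

## REFERENCES

ANTOS, A., GYÖRFI, L. and KOHLER, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* **83** 91–100.

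BEIRLANT, J. and GYÖRFI, L. (1998). On the asymptotic normality of the $L_2$-error in partitioning regression estimation. *J. Statist. Plann. Inference* **71** 93–107.

BERLINET, A. (1999). How to get central limit theorems for global errors of estimates. *Appl. Math.* **44** 81–96.

CHEN, L. H. Y. and SHAO, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* **32** 1985–2028.

FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

GNEDIN, A., HANSEN, B. and PITMAN, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surv.* **4** 146–171.

HALL, P. (1984). Integrated square error properties of kernel estimators of regression functions. *Ann. Statist.* **12** 241–260.

HÄRDLE, W. and MAMMEN, E. (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.* **21** 1926–1947.

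HOEFFDING, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23** 169–192.

KARLIN, S. (1967). Central limit theorems for certain infinite urn schemes. *J. Math. Mech.* **17** 373–401.

KOHLER, M., KRZYŻAK, A. and WALK, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. *J. Statist. Plann. Inference* **139** 1286–1296.

KONAKOV, V. D. (1977). On a global measure of deviation for an estimate of the regression line. *Theor. Probab. Appl.* **22** 858–868.

LAST, G. and PENROSE, M. (2018). *Lectures on the Poisson Process.* Cambridge Univ. Press.

LIERO, H. (1992). Asymptotic normality of a weighted integrated squared error of kernel regression estimates with data-dependent bandwidth. *J. Statist. Plann. Inference* **30** 307–325.

NADARAYA, E. A. (1964). On estimating regression. *Theor. Probab. Appl.* **9** 141–142.

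STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

WATSON, G. S. (1964). Smooth regression analysis. *Sankhyā* **A26** 359–372.

ZAMOLODTCHIKOV, P. and HANG, H. (2024). Transfer learning under covariate shift: local $k$-nearest neighbours regression with heavy-tailed design. arXiv:2401.11554.
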